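# Sparse Multiple Kernel Learning: Aperiodic and Undecidable Supports for Step Sizes above $1/L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse multiple kernel learning, kernels are selected by reading the support of the iterates of an optimization method. For forward-backward splitting, Garrigos, Rosasco and Villa proved that this support eventually lies between the support and the extended support of the limit, and that it reaches the former under a qualification condition. We establish limits on any improvement of these results for constant step sizes $\varrho/L$, where $1<\varrho<2$ and $L$ is the Lipschitz constant of the gradient. Our examples are group lasso problems with groups of size at most two, solved in exact arithmetic. First, on one problem with $4k+4$ groups and condition number arbitrarily close to one, the initial point can be chosen so that the support makes $k$ arbitrarily prescribed binary choices at every iteration. Second, for a fixed family of kernels and zero initialization, it is undecidable from the outputs whether the support is identified in finite time, and whether a given kernel is selected in the limit. Even when the limit satisfies the qualification condition with a fixed margin, the identification time has no computable bound.

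## I. Introduction

Multiple kernel learning builds a predictor from several feature maps, and uses a sparse penalty to decide which of them to keep [2]. The minimizer is computed iteratively, so the selected features are in fact those of an iterate. It is therefore important to know how the support of the iterates can behave.

**Sparse Multiple Kernel Learning.** Let $H=H_1\times\dots\times H_G$ be a product of Hilbert spaces. Let $X_g:H_g\to\mathbb R^m$ be the sampling operator of the $g$-th feature map, with kernel matrix $K_g=X_gX_g^*$, and put $Xw=\sum_gX_gw_g$. Given outputs $y\in\mathbb R^m$, and absorbing the sample size into $\lambda>0$, the problem is
$$\min_{w\in H}\ \lambda\sum_{g=1}^G\|w_g\|+\frac12\|Xw-y\|^2. \tag{MKL}$$
When the $H_g$ have finite dimension, this is the group lasso [3]. The support of $w$ is $\operatorname{supp}(w)=\{g:w_g\ne0\}$, and the extended support of a solution $\bar w$ is
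$$\operatorname{esupp}(\bar w)=\{g:\|X_g^*(X\bar w-y)\|=\lambda\}.$$

**The Iterative Kernel Thresholding Algorithm.** Put $L=\|X\|^2$. In the variable $w$, the algorithm of [1], [4] is the forward-backward iteration
$$w^{n+1}=\mathcal G_{\lambda\tau}\big(w^n-\tau X^*(Xw^n-y)\big),\qquad 0<\tau<2/L, \tag{IKTA}$$
where $\mathcal G_\tau$ multiplies each nonzero group $w_g$ by $(1-\tau/\|w_g\|)_+$. The iterates converge to a solution $\bar w$, and their distance to any solution is nonincreasing [1], [5]. Garrigos, Rosasco and Villa [1, Theorem 2] proved that, for some $N$,
$$(\forall n\ge N)\qquad \operatorname{supp}(\bar w)\subset\operatorname{supp}(w^n)\subset\operatorname{esupp}(\bar w). \tag{1}$$
The outer sets coincide exactly when
$$\max_{g\notin\operatorname{supp}(\bar w)}\ \lambda^{-1}\|X_g^*(X\bar w-y)\|<1, \tag{QC}$$
and the support of $\bar w$ is then identified in finite time [1, Theorem 1].

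Two improvements are natural to hope for. Without (QC), the support might still settle on an intermediate set, or at least become periodic. With (QC), the number $N$ might be bounded in terms of the data. We show that both fail for every step size rule $\tau=\varrho/L$ with $1<\varrho<2$.

## II. Main results

In all our examples $\lambda=1$, the data $X,y$ are rational, and each $H_g$ is $\mathbb R$ or $\mathbb R^2$. Each $X_g$ is injective, so every $w^0$ has the form $(X_g^*\alpha_g^0)_g$ required in [1]. Moreover $\|X_g\|\le1\le L$, which gives $\|[K_1,\dots,K_G]\|\le L$. Our step sizes thus also meet the condition as it is written in [1].

Our first result describes how much freedom the support can keep inside (1).

**Theorem 1 (Prescribed supports).** *Let $k\ge1$ and $0<\gamma<1$. There is a problem (MKL) with $4k+4$ groups, labelled*
$$(b,z),\quad(b,0),\quad(b,i,\pm)\qquad(b\in\{0,1\},\ 1\le i\le k),$$
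*with the following properties.*

1. *It satisfies $\|X^*X-\mathrm{Id}\|\le\gamma$. Its unique solution is $\bar w=0$, and $\operatorname{esupp}(\bar w)$ contains every group.*
2. *For every $\tau\in[1,2/L)$ and every sequence $(\sigma^n)_{n\ge1}$ in $\{\pm\}^k$, there are initial points arbitrarily close to $\bar w$ such that, for all $n\ge1$ and with $b=n\bmod2$,*
$$\operatorname{supp}(w^n)=\{(b,z),(b,0)\}\cup\{(b,i,\sigma_i^n):1\le i\le k\}.$$

In particular, at even iterations the $k$ kernels $(0,i,+)$ can be selected according to any sequence of subsets. Already with eight groups, one problem has uncountably many support sequences. Both inclusions in (1) can also be sharp along a single run: every group can enter and leave the support infinitely often.

Since $L\le1+\gamma$, the interval $[1,2/L)$ contains $\varrho/L$ whenever $1+\gamma\le\varrho<2$. The spectrum of $X^*X$ in Theorem 1 is symmetric about $1$, so the interval also contains the classical optimal step $2/(L+\lambda_{\min}(X^*X))=1$.

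Aperiodicity does not require an exceptional initial point.

**Proposition 1.** *Let $0<\gamma<1$. There is a problem (MKL) with $\|X^*X-\mathrm{Id}\|\le\gamma$ such that, for all but finitely many $\tau\in[1,2/L)$, the sequence $\operatorname{supp}(w^n)$ is not eventually periodic for a nonempty open set of initial points.*

Our second result concerns the initialization $w^0=0$, and applies also when (QC) holds. A *two-counter machine* has a finite set $Q$ of states, including an initial state $q_0$ and a marked state $q_H$, and two counters $k_1,k_2\in\mathbb N$. At each step it reads its state and which counters are zero. It then changes state and adds $-1$, $0$ or $1$ to each counter, never decrementing a zero counter. On input $j$ it starts from $(q_0,j,0)$. Its halting time $T(j)\in\mathbb N\cup\{\infty\}$ is the first step at which it is in state $q_H$.

**Theorem 2 (Identification and halting).** *Fix a two-counter machine and $0<\gamma<1$. There are a matrix $X$ with $1\le L\le1+\gamma$, a group $*$, a number $\eta>0$, and a bounded computable sequence of rational outputs $(y_j)_{j\in\mathbb N}$ with the following property. Run (IKTA) on $(X,y_j)$ from $w^0=0$, with any $\tau\in[1,2/L)$, and let $\bar w$ be the limit.*

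1. *If $T(j)=\infty$, then $*\notin\operatorname{supp}(\bar w)$, condition (QC) fails, and $\operatorname{supp}(w^{n+1})\ne\operatorname{supp}(w^n)$ for every $n\ge2$.*
2. *If $T(j)<\infty$, then $*\in\operatorname{supp}(\bar w)$, and (QC) holds with left-hand side at most $1-\eta/4$. Nevertheless, $\operatorname{supp}(w^n)\ne\operatorname{supp}(\bar w)$ for every $n\le T(j)$.*

**Corollary 1 (No effective identification).** *Let $1<\varrho<2$. There is a fixed $X$ such that, for (IKTA) with $w^0=0$ and $\tau=\varrho/L$, no algorithm taking a rational $y$ as input decides any one of the following:*

- *whether the support of the limit is identified in finite time;*
- *whether (QC) holds at the limit;*
- *whether the kernel $*$ belongs to the support of the limit.*

*Moreover, no computable function of $y$ bounds the identification time over the outputs for which (QC) holds at the limit.*

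**Discussion on the results.** The problems of Theorem 2 have a segment of solutions. Some non-uniqueness is necessary for the support of the limit to be undecidable: if a group lasso problem with rational data has a unique solution, its support can be found by quantifier elimination.

The examples are worst-case constructions, and they concern exact supports, as does (1). The oscillating coefficients decay superlinearly. We make no claim for generic data, for groups that all have dimension one, or for $\tau\le1/L$.

**Relation with previous works:** Extended support control was obtained for the $\ell^1$ norm in [6]. It was generalized to mirror-stratifiable functions in [7], whose introductory experiment uses the step $1.8/L$. The negative examples of [1, Example 2], [8] and [9] show that the support of the limit may never be reached. We know of no earlier example in which constant-step forward-backward splitting on a group lasso problem has an aperiodic support, nor of an undecidability result for this iteration.

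Upper bounds on identification times are given in [10] and [11], and for degenerate primal-dual problems in [12]. They involve quantities attached to the limit. The margin in (QC) controls when irrelevant variables vanish, while the size of the nonzero coefficients controls when relevant ones have appeared. In Theorem 2 the margin is uniform and the delay is of the second kind. Corollary 1 shows that the dependence on the limit cannot be replaced by a computable dependence on the data.

Irregular trajectories for specially designed smooth convex functions are constructed in [13]. Simulating machines by piecewise linear maps is classical [14], [15], and so is correcting errors during a simulation [16]. We use these ideas, together with the usual shadowing argument for expanding maps. The new ingredients are Lemma 1, which extracts such maps from group thresholding, and the construction of Section III-E, which records halting in the limit point.

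## III. Proofs

Positive parts of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. With $A=X^*X$ and $c=X^*y$, one iteration reads
$$w^+=\mathcal G_\tau(w+\tau c-\tau Aw).$$
We call the vector in parentheses the *argument*.

Any rational positive definite $A$ and rational $c$ come from rational data. Indeed, an $LDL^\top$ factorization and the four-square theorem give a rational $X$, and one takes $y=XA^{-1}c$.

For a two-dimensional group, $a>-1$ and $p=b/(1+a)$, a direct computation gives
$$\mathcal G_\tau\big(\tau(1+a),\tau b\big)=\tau\,\big(a+\psi(p)\big)_+\,(1,p), \tag{2}$$
where $\psi(p)=1-(1+p^2)^{-1/2}\in[0,p^2/2]$.

### A. Iterating a piecewise linear map

Let $J$ be a finite set, $P\in\mathbb Q^{J\times J}$ and $M=1+\sum_{i,i'}|P_{ii'}|$. Take rationals $\Gamma\ge2M$ and $\varepsilon>0$.

The *core problem* has two blocks, numbered $0$ and $1$. Each block consists of a scalar group $z$, called its *carrier*, and of groups $(t_i,s_i)\in\mathbb R^2$ for $i\in J$, called its *cells*. The coordinates $z$ and $t_i$ are called *radial*. For $w=(z,t,s;z',t',s')$, define the symmetric matrix $A$ by
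$$\langle w,Aw\rangle=\|w\|^2-2\varepsilon\langle s,\Gamma z'\mathbf 1+P^\top t'\rangle-2\varepsilon\langle s',\Gamma z\mathbf 1+P^\top t\rangle. \tag{3}$$
Let $c$ equal $1$ on the radial coordinates and $0$ on the others.

We fix $\varepsilon$ so small that $\|A-\mathrm{Id}\|\le\gamma/2$. Since $\|c_g\|=1$ for every $g$, the unique solution is $0$, and every group is in its extended support. Changing the signs of $s$ and $s'$ turns $A-\mathrm{Id}$ into its opposite, so the spectrum of $A$ is symmetric about $1$.

The carrier of one block tilts the cells of the other. By (2), a tilted cell converts its radial input into a value $s_i$, which drives the next step through $P$. The transpose $P^\top$, imposed by the symmetry of $A$, only affects the tilt, where the carrier dominates it. We now make this precise.

Call $w$ a *$\delta$-state* if one block vanishes and the other block $(z,t,s)$ satisfies, with $S=\|s\|_1$,
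$$0\le s\le t,\qquad\|t\|_1\le z,\qquad0<z^2\le\delta^2S,\qquad S\le\delta^3z. \tag{4}$$
These inequalities imply $z\le\delta^5$ and $S\le\delta^8$. The *profile* and the *gains* of the state are
$$x=\frac sS,\qquad d=\mathbf 1+\frac{P^\top t}{\Gamma z}.$$
Note that $|d_i-1|\le M/\Gamma\le1/2$.

**Lemma 1.** *Fix the core problem and $\kappa>0$. The following holds for all sufficiently small $\delta$, uniformly in $\tau\in[1,2]$. If $w$ is a $\delta$-state with $\|(Px)_+\|_1\ge\kappa$, then $w^+$ is a $(\delta/4)$-state on the other block. Its profile is proportional to*
$$\Big((d_i+e_i')\,\big((Px)_i+e_i\big)_+\Big)_{i\in J},\qquad\text{with }|e_i|,|e_i'|\le\delta. \tag{5}$$
*Its support consists of the carrier and of the cells where (5) is positive.*

*Proof.* In the occupied block, the argument of a group is $\tau c_g-(\tau-1)w_g$. For a cell, its norm is at most
$$\tau-(\tau-1)t_i+(\tau-1)s_i\le\tau.$$
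For the carrier, it lies in $[0,\tau]$. Hence this block becomes zero.

In the other block, the carrier has argument $\tau(1+\varepsilon\Gamma S)$. Cell $i$ has argument $\tau(1+a_i,b_i)$, where $a=\varepsilon SPx$ and $b=\varepsilon\Gamma zd$. By (2), the new values are
$$z^+=\tau\varepsilon\Gamma S,\qquad t_i^+=\tau\varepsilon S\big((Px)_i+e_i\big)_+,\qquad s_i^+=p_it_i^+,$$
where
$$p_i=\frac{\varepsilon\Gamma zd_i}{1+a_i}=\varepsilon\Gamma z\big(d_i+O(\delta^8)\big),\qquad 0\le e_i=\frac{\psi(p_i)}{\varepsilon S}=O(\delta^2).$$
For small $\delta$ we have $0<p_i\le1$. This gives (5), the description of the support, and $0\le s^+\le t^+$. Also $\|t^+\|_1\le\tau\varepsilon SM\le z^+$.

Since $\|(Px)_+\|_1\ge\kappa$, the number $S^+=\|s^+\|_1$ lies between two positive constant multiples of $zS$. Therefore
$$\frac{(z^+)^2}{S^+}=O\Big(\frac Sz\Big)=O(\delta^3),\qquad\frac{S^+}{z^+}=O(z)=O(\delta^5).$$
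For small $\delta$ these are at most $(\delta/4)^2$ and $(\delta/4)^3$, respectively. ∎

### B. Proof of Theorem 1

Take the core problem with $J=\{0\}\cup(\{1,\dots,k\}\times\{\pm\})$, $\Gamma=50M$, and
$$(Px)_0=x_0,\qquad(Px)_{i,\pm}=\pm(4x_{i,+}+4x_{i,-}-2x_0).$$
The first assertion was proved in Section III-A.

For a profile with $x_0>0$, put $\rho_i=(x_{i,+}+x_{i,-})/x_0$. If $\rho\in[0,1]^k$, then $x_0\ge\kappa:=1/(k+1)$, so Lemma 1 applies. Ratios of gains lie in $[49/51,51/49]$, and $|4\rho_i-2|\le2$. Thus, for small $\delta$, formula (5) gives $x_0^+>0$ and
$$\big|\rho_i^+-|4\rho_i-2|\big|\le\frac4{49}+O(\delta)\le\frac1{10}. \tag{6}$$
Fix any such $\delta$ with $\delta<\kappa/5$.

Given $\rho^0\in[0,1]^k$, let $x$ be the profile with $x_{i,+}=\rho_i^0x_0$ and $x_{i,-}=0$. Start from the $\delta$-state $(z,t,s)=(\delta^5,\delta^5x,\delta^8x)$ on block $0$.

Let $Z_n$ be the set of $\rho^0$ for which $\rho^0,\dots,\rho^n$ all belong to $[0,1]^k$. By induction, $Z_n$ is closed and $\rho^{n+1}$ is defined and continuous on it. By (6) and the Tietze theorem, the function
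$$\Delta^n=\rho^{n+1}-|4\rho^n-2\cdot\mathbf 1|,$$
with absolute values taken coordinatewise, extends from $Z_n$ to a continuous map $[0,1]^k\to[-1/10,1/10]^k$.

For $\rho^0\in[0,1]^k$, consider the equations
$$\hat\rho_i^{\,n}=\frac12+\frac{\sigma_i^{n+1}}4\big(\hat\rho_i^{\,n+1}-\Delta_i^n(\rho^0)\big),\qquad n\ge0. \tag{7}$$
Their right-hand side is a contraction of the set of sequences in $[3/10,7/10]^k$, so they have a unique solution in that set. Iterating (7) expresses $\hat\rho^{\,0}$ as a uniformly convergent series of continuous functions of $\rho^0$. By Brouwer's theorem, we can choose $\rho^0$ with $\hat\rho^{\,0}=\rho^0$.

Suppose that $\rho$ and $\hat\rho$ agree up to time $n$. Then $\rho^0\in Z_n$, and (7) gives
$$\sigma_i^{n+1}(4\rho_i^n-2)=\hat\rho_i^{\,n+1}-\Delta_i^n(\rho^0)\ge\frac15. \tag{8}$$
The definition of $\Delta^n$ now yields $\rho^{n+1}=\hat\rho^{\,n+1}$. Hence (8) holds for every $n$.

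The profile $x^n$ of $w^n$ satisfies $(Px^n)_{i,\pm}=\pm x_0^n(4\rho_i^n-2)$. This is at least $\kappa/5$ for the sign $\sigma_i^{n+1}$, and at most $-\kappa/5$ for the opposite sign. Since $\delta<\kappa/5$, Lemma 1 gives the stated support. Finally, $\delta$ can be taken arbitrarily small. ∎

### C. Simulation of counter machines

Fix a machine. Let $\pi\in\{0,1\}^2$ record its zero tests, with $\pi_i=1$ when $k_i=0$. Write $q'(q,\pi)$ for the next state and $\iota_i(q,\pi)$ for the increments.

Consider vectors $\xi=(\omega,(\xi_q)_{q\in Q},r_1,r_2,f)\ge0$. We say that $\xi$ *encodes* $(q,k_1,k_2)$ if $\omega=1$, $f\le2$, and
$$|\xi_q-1|\le\tfrac14,\qquad\xi_{\tilde q}\le\tfrac14\quad(\tilde q\ne q),\qquad|5^{k_i}r_i-1|\le\tfrac14\quad(i=1,2).$$
Put
$$\Theta_1(a)=(2a-\omega/2)_+-(2a-3\omega/2)_+,\qquad\Theta_0(a)=\omega-\Theta_1(a),$$
$$\chi_{q,\pi}=\big(\Theta_1(\xi_q)+\Theta_{\pi_1}(r_1)+\Theta_{\pi_2}(r_2)-2\omega\big)_+.$$
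Let $F(\xi)$ be the vector with coordinates
$$\omega'=\omega,\qquad\xi'_{\tilde q}=\sum_{q'(q,\pi)=\tilde q}\chi_{q,\pi},\qquad f'=2\Theta_1(\xi_{q_H})-\omega,$$
$$r_i'=\sum_{q,\pi}5^{-\iota_i(q,\pi)}\,(r_i-2\omega+2\chi_{q,\pi})_+.$$

When $\omega=1$, the function $\Theta_1$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. So if $\xi$ encodes a configuration, then $\chi$ is the indicator of the current pair $(q,\pi)$. Consequently:

- $(\xi'_{\tilde q})$ is exactly the indicator of the next state;
- $5^{k_i'}r_i'=5^{k_i}r_i$, where $k_i'$ is the next value of the counter;
- $f'=1$ if $q=q_H$, and $f'=-1$ otherwise.

The map $F$ is built from rational linear maps and positive parts. Storing each signed intermediate value $a$ as the pair $(a_+,(-a)_+)$, we find rational matrices $W_1,\dots,W_\Lambda$ such that
$$\xi^{(0)}=\xi,\qquad\xi^{(\nu)}=(W_\nu\xi^{(\nu-1)})_+,\qquad F(\xi)=W_\Lambda\xi^{(\Lambda-1)}.$$
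We keep a copy of $\omega$ in every layer, and insert identity layers so that $\Lambda$ is even and at least $20$.

Let $J_\nu$ index the coordinates of layer $\nu$, with $\nu$ taken modulo $\Lambda$, and let $J$ be the disjoint union of these sets. For $i'\in J_\nu$ with $0\le\nu<\Lambda$, set
$$P_{ii'}=\begin{cases}(W_{\nu+1})_{ii'}&\text{if }i\in J_{\nu+1},\\-1&\text{otherwise.}\end{cases}$$
From now on, the core problem is the one with this $P$ and $\Gamma=2M$. Its *flag* is the cell $f\in J_0$ of block $0$.

Let $\bar\delta>0$ be a small rational. For an input $j$, put $\delta=5^{-j}\bar\delta$. Let $\xi[j]$ be the exact code of $(q_0,j,0)$: it has $\omega=\xi_{q_0}=r_2=1$ and $r_1=5^{-j}$, and its other coordinates vanish.

A *start for $j$* is a $\delta$-state on block $0$ with two properties: $t$ is supported in $J_0\setminus\{f\}$, and the profile is proportional to a vector $\xi$ with $\omega=1$ and $\|\xi-\xi[j]\|_\infty\le\delta$.

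Finally, define a rational vector $\mu^j\ge0$ as follows. On block $0$, its carrier is $5\delta^8$, and each cell $i\in J_0$ with $\xi[j]_i>0$ equals $(\delta^8\xi[j]_i,\delta^5)$. All its other groups are zero.

**Lemma 2.** *If $\bar\delta$ is sufficiently small, the following hold for all $j$ and all $\tau\in[1,2]$.*

*(a) From any start for $j$, the $n$-th iterate of the core problem is a $4^{-n}\delta$-state on block $n\bmod2$. Its flag is nonzero if and only if $n=\Lambda(\ell+1)$ for a step $\ell\ge0$ at which the machine is in state $q_H$.*

*(b) The point $\mathcal G_\tau(\tau c+\tau^2\mu^j)$ is a start for $j$.*

*Proof.* All implied constants are independent of $j$, $\tau$, $\bar\delta$ and the configuration.

(a) The encoding vectors form a bounded set, and every layer contains $\omega=1$. Hence there is $B$ with $1\le\|\xi^{(\nu)}\|_1\le B$ for every encoding vector and $0\le\nu\le\Lambda$. We use Lemma 1 with $\kappa=1/(2B)$.

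Consider a $\delta'$-state, with $\delta'\le\bar\delta$, whose cells are supported in $J_\nu$. Outside $J_{\nu+1}$ we have $(Px)_i=-1$. For $i\in J_{\nu+1}$ and $i'\in J_\nu$ we have $P_{i'i}=-1$, because $\Lambda>2$. So the gain
$$d_i=1-\frac{\|t\|_1}{\Gamma z}$$
is the same for all $i\in J_{\nu+1}$, and it cancels when (5) is normalized. If $\|(W_{\nu+1}x)_+\|_1\ge\kappa$, the cells of the next state are therefore supported in $J_{\nu+1}$, and
$$x^+=\frac{(W_{\nu+1}x)_+}{\|(W_{\nu+1}x)_+\|_1}+O(\delta'). \tag{9}$$

The quotient in (9) is Lipschitz where its denominator is at least $\kappa$. At $x=\xi^{(\nu)}/\|\xi^{(\nu)}\|_1$, that denominator is at least $2\kappa$. Now start from a $\delta'$-state in layer $0$ whose profile is proportional to an encoding vector $\xi$. By induction on $\nu\le\Lambda$, the profile after $\nu$ iterations is
$$\xi^{(\nu)}/\|\xi^{(\nu)}\|_1+O(\delta').$$
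After these $\Lambda$ iterations, the profile rescaled to $\omega=1$ equals $F(\xi)_++O(\delta')$. In the last iteration,
$$(Px)_f=f'/\|\xi^{(\Lambda-1)}\|_1+O(\delta').$$
As $f'=\pm1$, the flag becomes nonzero exactly when the encoded state was $q_H$. At the intermediate iterations the cells lie in other layers, so the flag is zero.

It remains to check that the rescaled profiles keep encoding the configurations. For machine step $\ell$ we have $\delta'=4^{-\Lambda\ell}\delta$. The state coordinates are reset by $F$, so their error is $O(\delta')\le1/4$. After this step the counters are at most $j+\ell+1$, so $5^{k_i}r_i$ changes by $O(5^{j+\ell+1}\delta')$. Its total deviation from $1$ is at most
$$5^j\delta+O\Big(\sum_{\ell\ge0}5^{j+\ell+1}4^{-\Lambda\ell}\delta\Big)=O(\bar\delta)\le\frac14.$$
This closes the induction on $\ell$.

(b) The groups on which $\mu^j$ vanishes are mapped to zero. For the others, (2) gives
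$$z=5\tau^2\delta^8,\qquad t_i=\tau^2\delta^8\big(\xi[j]_i+O(\delta^2)\big),\qquad s_i=\tau^3\delta^{13}\big(\xi[j]_i+O(\delta^2)\big),$$
with $0<s_i<t_i$. Since $3\le\|\xi[j]\|_1\le4$, we obtain
$$\|t\|_1<z,\qquad z^2/S=O(\delta^3)<\delta^2,\qquad S/z=O(\delta^5)<\delta^3.$$
The rescaled profile differs from $\xi[j]$ by $O(\delta^2)<\delta$. ∎

### D. Proof of Proposition 1

Take a machine that repeats the following loop: move the first counter to the second and back, add one to it, and visit $q_H$. On input $0$ it visits $q_H$ infinitely often, with unbounded gaps. By Lemma 2(a), the support sequence of the core problem is not eventually periodic from any start for $0$.

In the vector $\tau c+\tau^2\mu^0$, replace by zero every group on which $\mu^0$ vanishes. Its image under $\mathcal G_\tau$ is unchanged, and these groups are now mapped to zero also after a small perturbation. On the other groups, the inequalities in the proof of Lemma 2(b) are strict. Hence an open neighborhood $U$ of the modified vector is mapped to starts for $0$.

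If $1/\tau$ is not an eigenvalue of $A$, the map $w\mapsto w+\tau c-\tau Aw$ is an affine bijection. The preimage of $U$ is then the required open set. ∎

### E. Proof of Theorem 2

**The problem.** Let $I$ be the set of real coordinates of the core problem. From now on, $f\in I$ denotes the radial coordinate of the flag. We add scalar groups $u,v,h,*$ and, for each $i\in I$, a scalar group $\hat\imath$ called a *loader*.

The loaders will create a start for $j$ and then vanish. The groups $u,v$ will keep $*$ at zero during the simulation. The group $h$ will retain a trace of the flag, which decays more slowly than the errors in $u$ and $v$.

We first define a Gram matrix $\tilde A$ on all coordinates except $*$. Its diagonal blocks are $A$ on the core, the identity on the loaders, and
$$\tilde A_{uu}=\tilde A_{vv}=\tfrac19,\qquad\tilde A_{hh}=\tfrac1{100}.$$
Up to symmetry, its only other nonzero entries are
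$$\tilde A_{i\hat\imath}=-\eta,\quad\tilde A_{u\hat\imath}=\eta\quad(i\in I),\qquad\tilde A_{hf}=-\eta.$$
For a small rational $\eta>0$ this matrix is positive definite, so it is the Gram matrix of independent rational columns.

Let $R$ consist of $h$ and the radial coordinates of the core, and put $\beta=2+\eta|R|$. We complete $X$ with the column
$$X_*=\beta X_v-X_u-\eta\sum_{i\in R}X_i,$$
and write $\tilde A=X^*X$ for the full Gram matrix. Denoting basis vectors by $\mathbf e_i$, the kernel of $X$ is spanned by
$$\zeta=\mathbf e_*+\mathbf e_u-\beta\mathbf e_v+\eta\sum_{i\in R}\mathbf e_i.$$
We will use the entries
$$\tilde A_{*u}=-\tfrac19,\qquad\tilde A_{*v}=\tfrac\beta9,\qquad\tilde A_{*h}=-\eta\big(\tfrac1{100}-\eta\big).$$

As $\eta\to0$, the block of $(u,v,*)$ decouples and its eigenvalues tend to $0$, $1/9$ and $2/3$. We can thus fix $\eta<1/100$ such that $1\le L\le1+\gamma$ and $\beta\le5/2$. This fixes $X$. The number $\bar\delta$ is chosen afterwards, small enough for Lemma 2, for the bound $\|\mu^j\|_1\le\eta^2/100$, and for the estimates below. Implied constants may now depend on $X$.

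Put $w^\circ=(3\mathbf e_u+\mathbf e_v)/10$. Let $y_j$ be the unique vector in the range of $X$ for which $c^\circ=X^*(y_j-Xw^\circ)$ equals $c$ on the core and satisfies
$$c^\circ_u=c^\circ_v=c^\circ_h=1,\qquad c^\circ_{\hat\imath}=1+\frac{\mu_i^j}\eta-\frac{3\eta}{10}.$$
The sequence $(y_j)$ is rational, computable and bounded. We have $c_*^\circ=\beta-1-\eta|R|=1$ and $2/3<c^\circ_{\hat\imath}\le1-\eta/4$.

The optimality conditions show that $w^\circ$ is a solution. All solutions have the same image under $X$, by strict convexity of the loss in $Xw$. The same conditions then show that the solutions are exactly
$$w^\circ+\alpha\zeta,\qquad0\le\alpha\le\frac1{10\beta}. \tag{10}$$
Their extended support consists of all groups except the loaders. For $\alpha=0$ the support is $\{u,v\}$, and (QC) fails. For $0<\alpha<1/(10\beta)$ the support equals the extended support, and (QC) holds with the stated margin.

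**Scalar updates.** Put $\tilde w^n=w^n-w^\circ$, so that the argument is $w^n+\tau c^\circ-\tau\tilde A\tilde w^n$. Since $\|\tilde w^n\|\le\|w^\circ\|<1/3$ and $L<2$, we have $\|\tilde A\tilde w^n\|<2/3$. By induction, all scalar groups and radial coordinates have positive arguments and remain nonnegative. For every scalar group $g$ and every $n$, it follows that
$$w_g^{n+1}=\big(w_g^n+\tau(c_g^\circ-1)-\tau(\tilde A\tilde w^n)_g\big)_+. \tag{11}$$
In particular,
$$w_h^{n+1}=\big(1-\tfrac\tau{100}\big)w_h^n+\tau\eta\,w_f^n+\tau\eta\big(\tfrac1{100}-\eta\big)w_*^n, \tag{12}$$
and the three terms are nonnegative.

**The simulation phase.** We have $(\tilde A\tilde w^0)_*=(3-\beta)/90>0$. The first iterate is therefore
$$w_u^1=\tau/30,\qquad w_v^1=\tau/90,\qquad w^1_{\hat\imath}=\tau\mu_i^j/\eta,$$
with all other groups zero. The core part of $w^2$ is then $\mathcal G_\tau(\tau c+\tau^2\mu^j)$, which is a start for $j$.

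Let $n_j=\Lambda(T(j)+1)+2$, possibly infinite. We claim that, for every integer $2\le n\le n_j$, the loaders and the groups $h,*$ vanish in $w^n$, and the core part of $w^n$ is the $(n-2)$-th core iterate from this start.

Let $1\le n<n_j$, and assume the claim at times $2,\dots,n$. All coordinates of $w^n$ other than $u,v$ are then $O(4^{-n}\delta)$. With $\theta=1-\tau/9\in[7/9,8/9]$, formula (11) gives
$$\tilde w_v^n=-\frac{\theta^n}{10},\qquad\tilde w_u^n=-\theta^n\Big(\frac3{10}+O(\delta)\Big). \tag{13}$$
The error term comes only from the loaders at time $1$. In particular $w_u^n\ge1/40$, and so
$$w_{\hat\imath}^{n+1}=\Big((1-\tau)w_{\hat\imath}^n+\tau\big(\mu_i^j/\eta-\eta w_u^n+\eta w_i^n\big)\Big)_+=0.$$
Next, since $4^{-n}\le\theta^n$,
$$(\tilde A\tilde w^n)_*=\theta^n\Big(\frac{3-\beta}{90}+O(\delta)\Big)>0,$$
so $w_*^{n+1}=0$. By Lemma 2(a) we have $w_f^n=0$, so $w_h^{n+1}=0$ by (12). Finally, the core is not coupled to $u$ or $v$. For $n\ge2$ its update is thus that of the core problem. This proves the claim.

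If $T(j)=\infty$, the claim and (13) show that $w^n\to w^\circ$. The two carriers alternate forever, which proves the first assertion.

**After halting.** Suppose that $T(j)<\infty$. Then $w_f^{n_j}>0$, and (12) gives a constant $C_1>0$ such that
$$w_h^n\ge C_1(1-\tau/100)^n\qquad(n>n_j). \tag{14}$$
Since $n_j>20$, formula (13) gives
$$\|\tilde w^{20}\|\le\tfrac13(8/9)^{20}+O(\delta)<\tfrac1{20}.$$
This distance is nonincreasing, so $w_u^n,w_v^n\ge1/20$ for all $n\ge20$. From then on, the positive part in (11) can be dropped for $u$ and $v$.

For a loader, the expression inside (11) tends to $\tau(c^\circ_{\hat\imath}-1)<0$, because the limit has the form (10). Thus the loaders vanish for large $n$. For such $n$, the quantity $\varphi_n=\tilde w_u^n-\beta\tilde w_v^n$ satisfies
$$\varphi_{n+1}=\theta\varphi_n+\frac{\tau(1+\beta^2)}9\,w_*^n\ge\theta\varphi_n.$$
Hence $\varphi_n\ge-C_2\theta^n$ for some $C_2$. Since $\theta<1-\tau/100$, we deduce from (14) that, for all large $n$,
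$$\langle\tilde w^n,\zeta\rangle\ge\varphi_n+\eta w_h^n>0. \tag{15}$$

Thresholding lowers any coordinate by at most $\tau$. For $n\ge20$ it lowers the coordinate $v$, the only one where $\zeta$ is negative, by exactly $\tau$. Since $c^\circ=1$ wherever $\zeta\ne0$, and $\tilde A\zeta=0$, we get
$$\langle\tilde w^{n+1},\zeta\rangle\ge\langle\tilde w^n-\tau\tilde A\tilde w^n,\zeta\rangle=\langle\tilde w^n,\zeta\rangle\qquad(n\ge20).$$
Together with (15), this shows that the limit has $\alpha>0$ in (10). It also has $\alpha<1/(10\beta)$, because $\bar w_v\ge1/20$. Thus (QC) holds with the stated margin, and $*\in\operatorname{supp}(\bar w)$. On the other hand, $w_*^n=0$ for all $n\le n_j$, and $n_j>T(j)$. ∎

### F. Proof of Corollary 1

By Minsky's theorem [17, Chapter 14], there is a two-counter machine for which the set $\{j:T(j)<\infty\}$ is undecidable. Apply Theorem 2 to it with $\gamma=\varrho-1$, so that $\varrho/L\in[1,2/L)$. By Theorem 2 and (1), each of the three properties holds for $y_j$ exactly when $T(j)<\infty$.

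If a computable function $\Phi(y)$ bounded the identification time under (QC), then $T(j)<\infty$ would imply $T(j)\le\Phi(y_j)$. Running the machine for $\Phi(y_j)$ steps would then decide whether it halts. ∎
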